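# The Cost of Precision in the Continuous Edit Distance between Time-varying Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continuous Edit Distance (CED) of Tchitchek, Kissi and Tierny compares geodesically interpolated sequences of persistence diagrams. It is evaluated to accuracy $\varepsilon$ with a number of time samples proportional to $1/\varepsilon$. We determine how far this dependence can be reduced, allowing factors polynomial in the input size. We give a randomized $(1\pm\varepsilon)$-approximation with exponent $2/5$ in $1/\varepsilon$, up to logarithms. We then encode an arbitrary Boolean formula in a few CED values, each between a single geodesic segment and a constant diagram. This gives three conditional lower bounds. The exponent $2/5$ is optimal unless Monte Carlo estimation can be polynomially improved for all formulas. The exponent is at least $1/3$ unless the solutions of formulas can be counted exponentially faster than by enumeration. Under the randomized Counting Satisfiability Hypothesis, no algorithm is polynomial in the input size and $\log(1/\varepsilon)$. Conversely, beating Monte Carlo for all circuits would lower the exponent below $2/5$.

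**Index Terms:** Topological data analysis, time-varying data, Wasserstein distance, fine-grained complexity.

## I. Introduction

Simulations and sensors often record how a phenomenon evolves. Topological data analysis summarizes each snapshot of such a record by a persistence diagram, and the outcome is a time-varying persistence diagram (TVPD). Searching or clustering these objects requires a distance that can be computed.

Tchitchek, Kissi and Tierny [1] proposed the CED for this purpose. They join consecutive snapshots by Wasserstein geodesics, cut the resulting curves into pieces of duration $\Delta$, and align the pieces by dynamic programming. The cost of aligning two pieces is a time integral of the Wasserstein distance. They approximate it by making the curves piecewise constant, with a sampling step proportional to the tolerated error.

Between two snapshots, the points of a diagram move along straight lines. One might therefore expect sampling to be only a convenience, which an exact polynomial-time algorithm could replace. This paper shows that a single one of these integrals can count the solutions of a Boolean formula. It also shows that the sampling can be accelerated, down to the rate at which that reduction becomes an obstacle.

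### A. Related work

Three lines of work are relevant.

**(i) Distances between TVPDs:** Munch et al. [2] compare vineyards by integrating the Wasserstein distance over time. Our bounds also apply to that integral. For the bottleneck distance, Munch, Wang and Wenk [3] compute the analogous integral exactly between persistent homology transforms of planar shapes, using a kinetic data structure. Ben-Avraham et al. [4] study how least-squares partial matchings change under translation. We know of no earlier lower bound on the cost of precision for the CED or the integrated Wasserstein distance.

**(ii) Parametric optimization and quadrature:** Carstensen [5] and Mulmuley and Shah [6] built $n$-vertex graphs whose shortest path changes $n^{\Omega(\log n)}$ times as a parameter varies. Gajjar and Radhakrishnan [7] made these graphs planar, with weights of $O(\log^3 n)$ bits. Sec. III-C is a version of their recursion, in which a graph is followed by its reversal. It also resembles the register programs of Ben-Or and Cleve [8]. We need two further properties: $N$ features must be obtained with weights of size only $N^{2+o(1)}$, and a formula must decide which features are present.

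On the algorithmic side, Novak and Petras [9] showed that adaptive randomized quadrature of convex functions converges at rate $n^{-5/2}$. Our algorithm reduces the CED to this setting, with relative error.

**(iii) Complexity assumptions:** Recent preprints report that the Exponential Time Hypothesis and its counting version are false [10], [11]. We use neither that hypothesis nor its strong form. Our reductions are unconditional. We interpret them through a replacement hypothesis proposed in [10], a counting version of the assumption on large formulas in [12], and the optimality of Monte Carlo sampling.

### B. Contributions

Below, $\sigma$ is the input size.

- *A reduction from counting to the CED:* The acceptance probability of an $m$-variable formula with $s$ leaves can be recovered within $\gamma\ge2^{-m-2}$ from CED values of relative accuracy $\gamma\,2^{-2m-o(m)}s^{-O(1)}$, on inputs of size $2^{o(m)}s^{O(1)}$ (Theorem IV.2).
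- *A faster algorithm:* The CED can be approximated within a factor $1\pm\varepsilon$ in randomized time $\sigma^{O(1)}\tilde O(\varepsilon^{-2/5})$ (Theorem V.1).
- *Limits on the exponent:* An exponent below $2/5$ would beat Monte Carlo sampling for all formulas. An exponent below $1/3$ would beat enumeration for counting their solutions (Theorem VI.1).
- *Limits on exact computation:* Under the hypothesis of [10], computing $\log^2\sigma$ significant bits of the CED takes superpolynomial time (Theorem VI.2).

## II. Preliminaries

This section recalls the definitions of [1] and fixes the computational problem. Logarithms are in base 2.

### A. Input data

A persistence diagram is a finite multiset of points above the diagonal of $\mathbb R^2$. The cost of a partial matching between two diagrams is the sum of the squared Euclidean lengths of its edges and of the squared distances from unmatched points to the diagonal. The distance $W_2$ is the square root of the least cost.

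An *input TVPD* is given by finitely many diagrams with time stamps, all data being rational. Between consecutive time stamps, points move at constant speed along an optimal matching. Unmatched points move to or from their projections on the diagonal.

### B. Continuous edit distance

Fix rationals $\alpha\in(0,1)$ and $\beta\in(0,1]$. As in the experiments of [1], the reference for deletions is the empty diagram $\varnothing$. A step $\Delta$ dividing both durations cuts two TVPDs $P,Q$ into $N_P$ and $N_Q$ subdivisions. If $P_i$ starts at time $a$ and $Q_j$ at time $c$, put

$$d(P_i,Q_j)=(1-\alpha)\int_0^\Delta W_2\big(P(a+t),Q(c+t)\big)\,dt+\alpha\Delta|a-c|,$$

$$d(P_i,\varnothing)=(1-\alpha)\int_0^\Delta W_2\big(P(a+t),\varnothing\big)\,dt .$$

An increasing partial assignment of subdivisions pays $d(P_i,Q_j)$ for each assigned pair. It pays $\beta\,d(\cdot,\varnothing)$ for each unassigned subdivision of either TVPD. The least total is $\mathrm{CED}(P,Q)$. Given the local costs, dynamic programming finds it in $O(N_PN_Q)$ operations [1].

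The input size $\sigma$ is the bit length of the data plus $N_P+N_Q$.

### C. Exponents

Algorithms may be randomized and must succeed with probability $2/3$. Formulas have binary AND and OR gates, and literals as leaves. We write $\Pr[\varphi]$ for the fraction of assignments accepted by $\varphi$. Each exponent below is an infimum.

- $c^*$ is the least $c$ such that the CED of two input TVPDs can be approximated within $1\pm\varepsilon$ in time $\sigma^{O(1)}\varepsilon^{-c}$.
- $\mu$ is the least exponent such that the solutions of a formula with $m$ variables and $s$ leaves can be counted in time $s^{O(1)}2^{\mu m}$.
- $\kappa_F$ is the least $\kappa$ such that $\Pr[\varphi]$ can be estimated within additive error $\gamma$, for formulas of size $s$, in time $s^{O(1)}\gamma^{-\kappa}$.
- $\kappa_C$ is the same exponent for Boolean circuits.

Enumeration gives $\mu\le1$, and Monte Carlo sampling gives $\kappa_F\le\kappa_C\le2$. We know of no improvement on either bound.

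The *randomized Counting Satisfiability Hypothesis* (r#SH) [10] states that for no $\rho>0$ can the solutions of CNF formulas of length $L$ be counted in randomized time $O(2^{L^{1-\rho}})$.

## III. Formulas as parametric shortest paths

This section turns a formula into a difference of two shortest-path lengths that depend on a time $t\in[-1,1]$. All proofs are in the Appendix.

### A. Overview

We reserve a short time interval for each assignment, identified by the digits of $t$. We want a function that has a tent on this interval when the assignment is satisfying, and vanishes everywhere else. The main step is to make a planar shortest path read the digits of $t$ using small weights.

Throughout, $k,\ell$ are positive integers and

$$m=k\ell,\qquad b=2^{\ell+3},\qquad H=3^kb .$$

### B. Grid programs

A *program* is a subgraph of the grid $\{0,\dots,A\}\times\{0,\dots,B\}$, with edges directed east or north, that contains a path from $(0,0)$ to $(A,B)$. Each edge has a weight $w+w't$ with $w,w'\in\mathbb Z$. Its *value* $V(t)$ is the least weight of such a path. Its *size* is $A+B\ge1$, and its *magnitude* is the largest of $1$ and the numbers $|w|+|w'|$.

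A *representation* of a function $f$ is a pair of programs with $f=V^+-V^-$ on $[-1,1]$. Its size and magnitude are the maxima over the two programs. An affine function with integer coefficients has a representation of size 1.

**Lemma III.1.** *Let $f_1,\dots,f_\nu$ have representations of size at most $L$ and magnitudes $\Lambda_i$. For nonzero integers $c_i$, the sum $\sum c_if_i$ has a representation of size at most $\nu L$ and magnitude at most $\max|c_i|\Lambda_i$. The functions $\min f_i$ and $\max f_i$ have representations of size at most $3\nu^2L$ and magnitude at most $\max\Lambda_i$.*

### C. Reading the digits of time

Put $y_0=t$. For $a\ge1$, let $D_a$ be an even integer nearest to $by_{a-1}$, and put $y_a=by_{a-1}-D_a$. Then $|y_a|\le1$, $|D_a|\le b$, and

$$y_a=b^at-\sum_{c\le a}b^{a-c}D_c. \tag{1}$$

The digits are unambiguous on the nested sets

$$S_a=\{t\in[-1,1]:|y_c|\le\tfrac12\text{ for }1\le c\le a\}.$$

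A *block* of length $L$ assigns an affine weight to each triple consisting of a step number in $\{1,\dots,L\}$, a current height in $\mathbb Z$, and a direction $\pm1$. A *walk* through it starts at any height and takes $L$ steps. Its *cost* is the sum of the weights used, and its *rise* is its final height minus its initial height. It is *bounded* if its heights lie in $[-H,H]$.

Blocks can be concatenated and multiplied by scalars. The mirror image $\bar R$ of a block $R$ is obtained by negating all heights and directions.

We define blocks $R_1,\dots,R_k$ recursively. To build $R_a$, start with the *core* $\Gamma_0$ of length $b$, in which step $q$ in direction $\pm1$ has weight

$$\pm(4q-2b-2-2b^at).$$

For $c=1,\dots,a-1$, let $\Gamma_c$ be the concatenation

$$(K_cR_c)\ \ \Gamma_{c-1}\ \ (K_c\bar R_c),\qquad K_c=9Hb^{a-c}.$$

If $h_0,h_1,h_2,h_3$ are the heights before, between and after these three parts, we add the charge

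$$b^{a-c}\,(h_0^2-h_1^2+h_2^2-h_3^2). \tag{2}$$

Its four terms are placed on the first and last steps of the two outer parts. Finally, $R_a=\Gamma_{a-1}$.

The intended walk climbs by $D_c$, rises by some $r$ in the core, and descends by $D_c$. The bracket in (2) then equals $2rD_c$, whatever the starting height. The finer digits are placed on the outside, so that a misread fine digit cannot disturb the large charge of a coarse one. This is what keeps the weights small.

**Lemma III.2.** *The block $R_a$ has length $3^{a-1}b$. Its steps between heights in $[-H,H]$ have weights of magnitude at most $(10Hb)^a$. There is a function $B_a$ such that, for $t\in S_a$:*

1. *from every starting height, some walk has rise $D_a$ and cost $B_a(t)$;*
2. *every bounded walk of rise $d$ costs at least $B_a(t)+|d-D_a|$.*

*Consequently, some function $\tilde D_a$ that equals $D_a$ on $S_a$ has a representation of size at most $H$ and magnitude at most $2(10Hb)^a$.*

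### D. From digits to formulas

Split $u\in\{0,1\}^m$ into $k$ groups of $\ell$ bits. Let $r_a(u)\in\{0,2,\dots,b/4-2\}$ be twice the integer written by group $a$. Define

$$t_u=\sum_{a=1}^k r_a(u)\,b^{-a},\qquad T_u(t)=\max\{0,\ 1-4b^k|t-t_u|\}.$$

The centers $t_u$ are at least $2b^{-k}$ apart. The tents $T_u$ therefore have disjoint supports, and each has area $b^{-k}/4$.

**Proposition III.3.** *For a formula $\varphi$ with $m$ variables and $s$ leaves, the function*

$$T_\varphi=\sum_{u:\ \varphi(u)=1}T_u$$

*has a representation of size $(sH)^{O(1)}$ and magnitude at most $(10Hb)^k=2^{2m+O(k^2)}$. It can be constructed in time $(sH)^{O(1)}$.*

## IV. Shortest paths as TVPDs

This section realizes a representation by persistence diagrams, and then recovers its integral from CED values. It uses the classical correspondence between lattice paths and perfect matchings of the hexagonal lattice.

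### A. Construction

Take a representation $f=V^+-V^-$ of magnitude $\Lambda$. Place its two programs in parallel, as in the proof of Lemma III.1, in one grid of size $L$. Let $o^+,o^-$ be their starting corners, and call the top right corner of the grid the *sink*.

Give each missing grid edge the constant weight $\Omega=2L\Lambda+1$. Shortest paths avoid these edges, so the distance from $o^\pm$ to the sink is $V^\pm(t)$.

Let $p+1$ be the number of grid vertices, and put

$$\delta=\frac1{p\Omega},\qquad Y=12L+6+\lceil15/\beta\rceil .$$

For a vertex $v=(i,j)$, let $w_1(t),w_2(t)$ be the weights of its east and north edges, taken to be zero if the edge leaves the grid. Define

$$q_v=(0,Y)+i\,(8,4)+j\,(8,-4),\qquad z_v(t)=-\delta\Big(\frac{w_1+w_2}{32},\ \frac{w_1-w_2}{16}\Big).$$

For rational $\theta\in(0,1]$ and $t\in[-1,1]$, put

$$P_\theta(t)=\{q_v+(5,0)+\theta z_v(t):v\ne\text{sink}\},\qquad Q^\pm=\{q_v:v\ne o^\pm\}.$$

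We regard $Q^\pm$ as constant TVPDs on $[-1,1]$.

**Lemma IV.1.** *$P_\theta$ is the input TVPD defined by its two end diagrams, which have a unique optimal matching. Moreover,*

$$W_2\big(P_\theta(t),Q^\pm\big)^2=\sum_{v\ne\mathrm{sink}}\|(5,0)+\theta z_v(t)\|^2+\theta\delta\,V^\pm(t). \tag{3}$$

*For every step $\Delta=2/n$ with $n\ge1$ an integer,*

$$\mathrm{CED}(P_\theta,Q^\pm)=(1-\alpha)\int_{-1}^1W_2\big(P_\theta(t),Q^\pm\big)\,dt\le12\sqrt p. \tag{4}$$

### B. The reduction

Take $f=T_\varphi$. Because of the square root in $W_2$, the difference of the two CED values weights the tents unequally. Extrapolating from a few values of $\theta$ to $\theta=0$ removes this distortion.

**Theorem IV.2.** *Let $\varphi$ have $m=k\ell$ variables and $s$ leaves. In time $s^{O(1)}2^{O(k+\ell)}$ one can construct $4k$ pairs of input TVPDs $(P^{(i)},Q^{(i)})$ and coefficients $\lambda_i\in\sqrt p\,\mathbb Q$ such that*

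$$\Big|\Pr[\varphi]-\sum_i\lambda_i\,\mathrm{CED}(P^{(i)},Q^{(i)})\Big|\le4^{-m},$$

$$\sum_i|\lambda_i|\,\mathrm{CED}(P^{(i)},Q^{(i)})\le M:=4^m\,2^{O(k^2+\ell)}s^{O(1)} .$$

*Each $P^{(i)}$ is one geodesic segment and each $Q^{(i)}$ is constant. The bounds hold for every step $\Delta=2/n$.*

In particular, CED values of relative accuracy $\gamma/(2M)$ give $\Pr[\varphi]$ within $\gamma/2+4^{-m}$.

## V. Faster approximation

The algorithm has three steps. It cuts time into few intervals on which no matching changes its cost by more than a constant factor. On each interval, the Wasserstein distance is a concave function plus a controlled quadratic. It then applies the trapezoid rule to the concave function and estimates the remainder by importance sampling.

**Theorem V.1.** *The CED of two input TVPDs can be approximated within a factor $1\pm\varepsilon$ in deterministic time $\sigma^{O(1)}\tilde O(\varepsilon^{-1/2})$, and in randomized time $\sigma^{O(1)}\tilde O(\varepsilon^{-2/5})$.*

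*More generally, suppose that acceptance probabilities of circuits of size $s$ can be estimated within $\gamma$ in time $s^{O(1)}\gamma^{-\kappa}$. Then time $\sigma^{O(1)}\tilde O(\varepsilon^{-\kappa/(2\kappa+1)})$ suffices.*

Here $\tilde O$ hides powers of $\log(1/\varepsilon)$.

## VI. Results

### A. Bounds on the cost of precision

**Theorem VI.1.** *For all fixed rationals $\alpha\in(0,1)$ and $\beta\in(0,1]$,*

$$\max\Big\{\frac\mu3,\ \frac{\kappa_F}5\Big\}\ \le\ c^*\ \le\ \frac{\kappa_C}{2\kappa_C+1}\ \le\ \frac25 .$$

*The lower bounds already hold between one geodesic segment and a constant TVPD.*

Thus $c^*=2/5$ if Monte Carlo sampling is optimal for formulas, and $c^*<2/5$ if it can be polynomially improved for circuits. If enumeration is optimal for counting, then $c^*\ge1/3$. This last bound is attained if, in addition, $\kappa_C=1$.

The same proofs apply when all four exponents refer to quantum algorithms. Amplitude estimation [13] then gives $\kappa_C\le1$. So the quantum exponent is exactly $1/3$, unless quantum algorithms count the solutions of formulas exponentially faster than enumeration.

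**Theorem VI.2.** *Assume r#SH. For no $\rho>0$ can the CED of input TVPDs be computed with relative error $2^{-(\log\sigma)^2}$ in time $\sigma^{(\log\sigma)^{1-\rho}}$. In particular, no algorithm runs in time polynomial in $\sigma$ and $\log(1/\varepsilon)$.*

For methods that track the optimal matching through time, the obstruction needs no hypothesis. The next statement can also be derived from Lemma IV.1 and the graphs of [7].

**Corollary VI.3.** *For infinitely many $p$, there are a $W_2$-geodesic of $p$-point diagrams and a fixed $p$-point diagram such that any family containing an optimal matching between them at every time has $p^{\Omega(\log p)}$ members.*

### B. Limitations

The lower bounds on running time are conditional. Under the assumption $\mu=1$ alone, the gap between $1/3$ and $2/5$ remains open. By Theorem VI.1, raising the lower bound would also prove $\kappa_C>1$ under that assumption.

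The bounds concern the CED of the interpolated curves. For inputs that are piecewise constant from the outset, the dynamic program of [1] runs in polynomial time. Our hard instances are nearly degenerate, and the difficulty appears at high precision. They do not suggest that the experiments of [1] are inaccurate. We have not optimized the polynomial factor in Theorem V.1.

## VII. Conclusion

The linear dependence on $1/\varepsilon$ in the evaluation of the CED can be lowered to exponent $2/5$. Any further polynomial improvement would speed up Monte Carlo estimation for every Boolean formula. Under r#SH, a polynomial dependence on the number of output bits is impossible.

Two questions remain. The first is whether geodesic segments can encode general circuits with the same precision, which would make the relation with Monte Carlo sampling an equivalence. The second is which exponent governs the integrated $W_1$ distance.

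## Appendix: Proofs

### Proof of Lemma III.1

Gluing the last corner of one program to the first corner of another adds their values and their sizes. Multiplying all weights by a positive integer multiplies the value. Exchanging the two programs of a representation negates the function. This proves the first claim.

To place programs of dimensions $A_1\times B_1$ and $A_2\times B_2$ *in parallel*, use a grid of dimensions $(A_1+A_2+1)\times(B_1+B_2+1)$. Start the first program at $(0,B_2+1)$ and the second at $(A_1+1,0)$. Add zero-weight edges along the boundary, joining $(0,0)$ to both starts and both ends to the top right corner. The value is the minimum of the two values, and the size is the sum of the sizes plus 2.

Now use

$$\min_if_i=\min_i\Big(V_i^++\sum_{j\ne i}V_j^-\Big)-\sum_jV_j^-,\qquad \max_if_i=-\min_i(-f_i).$$

The size is at most $\nu^2L+2\nu\le3\nu^2L$. ∎

### Proof of Lemma III.2

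We use induction on $a$.

*Length and magnitude.* The length satisfies $L_a=b+2\sum_{c<a}L_c$, so $L_a=3^{a-1}b$. A core step has magnitude at most $4b^a$. A step in a copy of $R_c$ or $\bar R_c$ receives at most one term of (2). Its magnitude is therefore at most

$$9Hb^{a-c}(10Hb)^c+b^{a-c}H^2\le10Hb^{a-c}(10Hb)^c\le(10Hb)^a .$$

*The core.* The rise $r$ of a walk through the core is even, and $|r|\le b$. The walk has $n=(b+r)/2$ upward steps. Since $4q-2b-2$ increases with $q$, it is cheapest to take them first. The least cost for rise $r$ is thus

$$4n(n-b)-2rb^at=r^2-b^2-2rb^at .$$

Add the intended charges $2b^{a-c}rD_c$ for $c<a$. By (1), the total is

$$G(r)=r^2-b^2-2r\,by_{a-1}.$$

Let $t\in S_a$. Since $by_{a-1}=D_a+y_a$, $|y_a|\le\frac12$, and $r-D_a$ is even,

$$G(r)-G(D_a)=(r-D_a)^2-2(r-D_a)y_a\ge|r-D_a|. \tag{5}$$

Put $B_a=G(D_a)+2\sum_{c<a}K_cB_c$.

*Claim 1.* In each copy of $R_c$, use the walk given by induction. In each copy of $\bar R_c$, use the mirror image of such a walk. In the core, use the cheapest walk of rise $D_a$. The total rise is $D_a$ and the cost is $B_a$.

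*Claim 2.* Consider a bounded walk with rise $r$ in the core. Write its rises in the copies of $R_c$ and $\bar R_c$ as $D_c+e_c$ and $-(D_c+\bar e_c)$. Put $\xi_c=|e_c|+|\bar e_c|$. By induction, these two copies cost at least $K_c(2B_c+\xi_c)$, excluding (2).

Let $d_c$ be the rise in $\Gamma_c$. Then $d_0=r$ and $|d_c-r|\le\sum_{j\le c}\xi_j$. The bracket in (2) equals

$$D_c(d_{c-1}+d_c)-e_c(h_0+h_1)+\bar e_c(h_2+h_3).$$

Since $|D_c|\le b\le H$, it differs from $2rD_c$ by at most $4H\sum_{j\le c}\xi_j$. The sum of all charges therefore differs from its intended value by at most

$$4H\sum_{j<a}\xi_j\sum_{c=j}^{a-1}b^{a-c}\le8H\sum_{j<a}b^{a-j}\xi_j .$$

As $K_j=9Hb^{a-j}$, inequality (5) shows that the walk costs at least

$$B_a+|r-D_a|+\sum_{j<a}\xi_j\ \ge\ B_a+|d_{a-1}-D_a| .$$

*The representation.* In the $L_a\times L_a$ grid, give vertex $(i,j)$ the height $j-i$. Weight the first $L_a$ steps of every path according to $R_a$, and give all later edges weight zero. Every walk obtained in this way is bounded, so the value on $S_a$ is $B_a$.

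In a second program, add the height reached at step $L_a$ to the weight of that step. Since $|d-D_a|+d\ge D_a$, its value on $S_a$ is $B_a+D_a$. The difference of the two values is the required $\tilde D_a$. The size is $2L_a\le H$, and the magnitude is at most $(10Hb)^a+H$. ∎

### Proof of Proposition III.3

Define $\tilde y_a$ by (1), with $\tilde D_c$ in place of $D_c$. It equals $y_a$ on $S_a$. By Lemmas III.1 and III.2, it has a representation of size at most $(a+1)H$ and magnitude at most $2(10Hb)^a$.

Let $I_1,\dots,I_k$ be nonempty subsets of $\{0,2,\dots,b/4-2\}$, and let $U=\{u:r_a(u)\in I_a\text{ for all }a\}$. Define

$$\chi_a=\max_{r\in I_a}\big(2-4|b\tilde y_{a-1}-r|\big)\quad(a<k),\qquad\chi_k=\max_{r\in I_k}\big(1-4|b\tilde y_{k-1}-r|\big).$$

We claim that, on all of $[-1,1]$,

$$\max\{0,\min_a\chi_a\}=\sum_{u\in U}T_u. \tag{6}$$

Suppose that the left side is positive at $t$. We have $t\in S_0=[-1,1]$. If $t\in S_{a-1}$, then $\tilde y_{a-1}=y_{a-1}$, and $\chi_a>0$ gives $r\in I_a$ with $|by_{a-1}-r|<\frac12$. Hence $D_a=r$ and $t\in S_a$. At the last level we get $|y_k|<\frac14$. By (1), $T_u(t)>0$ for some $u\in U$.

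Conversely, suppose that $T_u(t)>0$ with $u\in U$. Put $y'_a=b^at-\sum_{c\le a}b^{a-c}r_c(u)$. Then $|y'_k|<\frac14$. The relation $y'_{a-1}=(r_a(u)+y'_a)/b$ gives $|y'_a|\le\frac14$ for all $a$, by downward induction. Hence $D_a=r_a(u)$ and $y_a=y'_a$ for all $a$, and $t\in S_k$. It follows that $\chi_a\ge1$ for $a<k$, and $\chi_k=1-4|y_k|=T_u(t)\le1$. This proves (6).

The left side of (6) is built from the $\tilde y_a$ by a constant number of layers of the operations of Lemma III.1, each with at most $H$ operands. Its representation has size $H^{O(1)}$. The largest multiplier is the factor $4b$ applied to $\tilde y_{a-1}$, so the magnitude is at most $(10Hb)^k$.

The assignments satisfying a literal form a set $U$ of the kind above. Since the tents are nonnegative with disjoint supports,

$$T_{\varphi\wedge\psi}=\min(T_\varphi,T_\psi),\qquad T_{\varphi\vee\psi}=\max(T_\varphi,T_\psi).$$

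By Spira's theorem [14], a formula with $s$ leaves can be converted in polynomial time to an equivalent one of depth $O(\log s)$. Each level multiplies the size by at most 12 and leaves the magnitude bound unchanged. Finally, $b^k=2^{m+3k}$ gives $(10Hb)^k=2^{2m+O(k^2)}$. ∎

### Proof of Lemma IV.1

On $[-1,1]$ we have $|w_i|\le\Omega$, so $\|z_v\|\le\zeta:=1/(4p)$. The choice of $Y$ keeps every point above the diagonal, at distance at least $10/\beta$ from it. Distinct points $q_v$ are at least 8 apart, and each point of $P_\theta$ moves by at most $2\zeta$. Matching each point to itself is therefore the unique optimal matching between the end diagrams. Since $z_v$ is affine, $P_\theta$ is their interpolation.

For $v'=v+(i,j)$, the vector from $q_v+(5,0)$ to $q_{v'}$ is

$$\big(8(i+j)-5,\ 4(i-j)\big).$$

It has length 5 when $(i,j)$ is $(0,0)$, $(1,0)$ or $(0,1)$. Call these pairs *short*. In all other cases its length is at least $\sqrt{89}>9$.

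A perfect matching by short pairs costs at most $p(5+\zeta)^2\le25p+3$. Any other partial matching costs at least

$$(p-1)(5-\zeta)^2+(9-\zeta)^2\ge25p+51 .$$

A perfect matching by short pairs is a bijection from the vertices other than the sink to the vertices other than $o^\pm$, sending each vertex to itself or to a successor. The grid is acyclic, so such a bijection moves the vertices of one path from $o^\pm$ to the sink and fixes all the others. Every such path arises in this way.

Let $g_1=(8,4)$ and $g_2=(8,-4)$. The definition of $z_v$ gives $-2\langle z_v,g_i\rangle=\delta w_i$. Hence

$$\|(5,0)+\theta z_v-g_i\|^2=\|(5,0)+\theta z_v\|^2+\theta\delta w_i .$$

Summing over $v$ and minimizing over paths proves (3). It also gives $W_2(P_\theta(t),Q^\pm)\le6\sqrt p$.

The identity assignment of subdivisions has the cost stated in (4). Consider any assignment, and a subdivision of $P_\theta$ on a time interval $I$. Since $Q^\pm$ is constant, substituting this subdivision costs at least $(1-\alpha)\int_IW_2(P_\theta(t),Q^\pm)\,dt$. Deleting it costs more, because $\beta\,W_2(P_\theta(t),\varnothing)\ge10\sqrt p$. This proves (4). ∎

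### Proof of Theorem IV.2

Apply Sec. IV-A to the representation of $T_\varphi$ from Proposition III.3. Then $p$ and $L$ are $s^{O(1)}2^{O(k+\ell)}$, and

$$1/\delta\le4^m\,2^{O(k^2+\ell)}s^{O(1)} .$$

The right side of (3) has the form $25p+\theta a^\pm(t)+\theta^2a'(t)$, where $|a^\pm|\le10p\zeta+\delta L\Lambda\le3$ and $|a'|\le p\zeta^2\le1$. For complex $|\theta|\le1$, let $g^\pm(\theta,t)$ be its principal square root. This is holomorphic in $\theta$, and its real part is at least $\sqrt{25p-4}\ge4\sqrt p$. Define

$$F(\theta)=10\sqrt p\int_{-1}^1\frac{T_\varphi(t)}{g^+(\theta,t)+g^-(\theta,t)}\,dt .$$

Then $F$ is holomorphic on the unit disc, and

$$F(0)=\int T_\varphi=\frac{\Pr[\varphi]}{4\cdot8^k},\qquad|F(\theta)|\le\tfrac54F(0).$$

By (3), $(g^+)^2-(g^-)^2=\theta\delta T_\varphi$. So for rational $\theta\in(0,1]$, equation (4) gives

$$F(\theta)=\frac{10\sqrt p}{(1-\alpha)\theta\delta}\Big(\mathrm{CED}(P_\theta,Q^+)-\mathrm{CED}(P_\theta,Q^-)\Big). \tag{7}$$

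Let $\theta_j=j/(4kb)$ for $0\le j\le2k$. These points lie in $[0,\frac12]$, where Cauchy's estimate gives $|F^{(2k)}|\le(2k)!\,2^{2k}\sup|F|$. The finite difference of order $2k$ therefore satisfies

$$\Big|F(0)-\sum_{j=1}^{2k}(-1)^{j-1}\binom{2k}{j}F(\theta_j)\Big|\le\frac{(2k)!\,2^{2k}}{(4kb)^{2k}}\sup|F|\le\tfrac54\,b^{-2k}F(0).$$

Multiply by $4\cdot8^k$ and substitute (7). This expresses $\Pr[\varphi]$ as a combination of $4k$ CED values, with error at most $\frac54b^{-2k}\le4^{-m}$.

The absolute values of the coefficients sum to $O(32^k\,kb\sqrt p/\delta)$, and each CED value is at most $12\sqrt p$. This gives the bound $M$. ∎

### Proof of Theorem V.1

The CED is a minimum of sums of nonnegative local costs, so it suffices to approximate each local cost within $1\pm\varepsilon$. Cut the defining integrals at the time stamps. This leaves $\sigma^{O(1)}$ integrals of the form $\int_0^1g$, where $g(t)$ is the $W_2$ distance between two diagrams whose points move affinely. One diagram may be empty. At rational $t$, the number $g(t)^2$ is computed exactly in polynomial time by an assignment algorithm.

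*Step 1: localization.* Let $e$ range over the $\nu\le\sigma^{O(1)}$ possible edges of a matching, including edges to the diagonal. The length of $e$ has the form $\|a_e+tv_e\|$. If $v_e\ne0$, this length is minimized at a rational time $t_e$ and is at least $\|v_e\|\,|t-t_e|$. If no such edge exists, $g$ is constant. Otherwise, let $\partial(t)$ be the distance from $t$ to the set of times $t_e$.

For a partial matching $\pi$, concatenate the vectors of its edges into $a_\pi$ and $v_\pi$. Put $g_\pi(t)=\|a_\pi+tv_\pi\|$, so that $g=\min_\pi g_\pi$. Then $\|v_\pi\|\,\partial(t)\le g_\pi(t)$. Consequently, whenever $\partial(t)>0$,

$$g(t')\le\Big(1+\frac{|t'-t|}{\partial(t)}\Big)g(t). \tag{8}$$

Put $r=1/(2\nu+2)$. Let $t^*$ be the midpoint of the longest piece into which the times $t_e$ cut $[0,1]$. That piece has length at least $2r$. By (8), $\max g\le(2/r)\,g(t^*)$, and $g(t)\ge g(t^*)/2$ for $|t-t^*|\le r/2$. Hence

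$$\max g\le16(\nu+1)^2\int_0^1g .$$

Discard the times with $\partial(t)<\varepsilon/(64(\nu+1)^3)$. This loses at most an $\varepsilon/2$ fraction of the integral. Cut the rest into intervals whose lengths double as they recede from the nearest $t_e$. We obtain $O(\nu\log(\nu/\varepsilon))$ intervals $J$, each satisfying $|J|\le\partial(t)$ for all $t\in J$.

*Step 2: concavity.* Rescale one such $J$ to $[0,1]$. Now $\|v_\pi\|\le g_\pi(t)$ for all $\pi$ and $t$, so $g$ varies by at most a factor 2. If $g(0)=0$, then $g\equiv0$. Otherwise normalize so that $g(0)=1$, which gives $\frac12\le g\le2$.

A matching that is optimal somewhere on $J$ has $\|v_\pi\|\le2$. It therefore satisfies

$$|g_\pi'|\le2,\qquad 0\le g_\pi''\le\|v_\pi\|^2/g_\pi\le2 .$$

Thus $f(t)=g(t)-t^2$ is a minimum of concave 4-Lipschitz functions, and is itself concave and 4-Lipschitz. It suffices to compute $\int_0^1f$ within additive error $\varepsilon/4$.

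*Step 3: quadrature.* Divide $[0,1]$ into $n\ge4$ equal cells. Let $\bar f$ be the piecewise-linear interpolant of $f$, with slope $s_i$ on cell $i$, and put $s_0=4$. By concavity, on cell $i$,

$$0\le f-\bar f\le(s_{i-1}-s_i)/n .$$

The trapezoid sum $\int\bar f$ thus has error at most $8/n^2$. Taking $n=O(\varepsilon^{-1/2})$ proves the deterministic bound.

For the remainder, put $\omega_i=s_{i-1}-s_i+1/n$ and $W=\sum\omega_i\le9$. Choose a cell $i$ with probability $\omega_i/W$, choose $t$ uniformly in that cell, and let

$$Z=\frac{W\,(f-\bar f)(t)}{n\,\omega_i}.$$

Then $0\le Z\le9/n^2$ and $\mathbb EZ=\int(f-\bar f)$. The prefix sums of the weights telescope to $s_0-s_i+i/n$. Hence $i$ can be sampled by binary search with $O(\log n)$ evaluations of $f$.

Finite precision causes no difficulty. Round the grid values of $f$ deterministically to within $n^{-6}$. The resulting weights are at least $\max\{s_{i-1}-s_i,\,1/(2n)\}$ and sum to at most 10. With these weights, $Z$ has the same mean and lies in $[0,10/n^2]$. Since $n\omega_i\ge\frac12$, carrying $O(\log(n/\varepsilon))$ bits in the remaining evaluations and random numbers changes the result by at most $\varepsilon/100$.

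Comparing $n^2Z/10$ with one more uniform number gives a circuit of size $(\sigma\log(n/\varepsilon))^{O(1)}$. Its acceptance probability is $n^2\,\mathbb EZ/10$, up to this rounding. Estimate that probability within $\gamma=\varepsilon n^2/100$ and add the corresponding estimate of $\mathbb EZ$ to the trapezoid sum. Up to factors polynomial in $\sigma$ and $\log(n/\varepsilon)$, the time is

$$n+(\varepsilon n^2)^{-\kappa}.$$

Take $n=\Theta(\varepsilon^{-\kappa/(2\kappa+1)})$. Medians of $O(\log(\sigma/\varepsilon))$ repetitions make all estimates correct simultaneously with probability $2/3$. Plain sampling has $\kappa=2$ and gives exponent $2/5$. ∎

### Proof of Theorem VI.1

The upper bounds follow from Theorem V.1. For the lower bounds, suppose that exponent $c$ is achievable. Use Theorem IV.2 with $\Delta=2$, $k=\lceil m^{1/3}\rceil$ and $\ell=\lceil m/k\rceil$, after adding at most $k$ dummy variables. Boost the success probability of each of the $4k$ calls by taking medians. This estimates $\Pr[\varphi]$ within $\gamma/2+4^{-m}$ in time

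$$s^{O(1)}\,2^{O(m^{2/3})}\,(4^m/\gamma)^c. \tag{9}$$

*Counting.* Take $\gamma=2^{-m-2}$. For $m\ge2$ the error is less than $2^{-m-1}$, so rounding gives the number of solutions. By (9), $\mu\le3c$.

*Estimation.* Let $\psi$ be a formula with $s$ leaves and $N$ variables, and let $0<\gamma<1$. Put $m=\lceil\log(100/\gamma^2)\rceil$. Choose a uniformly random affine map $h:\mathbb F_2^m\to\mathbb F_2^N$, and let $\varphi=\psi\circ h$. A parity of $m$ bits has a formula with $O(m^2)$ leaves, so $\varphi$ has $O(sm^2)$ leaves.

The points $h(u)$ are uniform and pairwise independent. Hence $\Pr[\varphi]$, as a function of $h$, has mean $\Pr[\psi]$ and variance at most $2^{-m}/4\le\gamma^2/400$. By Chebyshev's inequality, it lies within $\gamma/4$ of $\Pr[\psi]$ with probability at least $0.96$.

Since $4^{-m}\le\gamma/4$, estimating $\Pr[\varphi]$ as above gives $\Pr[\psi]$ within $\gamma$. As $4^m=O(\gamma^{-4})$, the time (9) is $s^{O(1)}\gamma^{-5c-o(1)}$. Thus $\kappa_F\le5c$. ∎

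### Proof of Theorem VI.2

We may assume $\rho<1$. A CNF formula of length $L$ has at most $L$ variables and $L$ leaves. Pad it to $m=k^2$ variables, with $k=\ell=\lceil\sqrt L\rceil$. Theorem IV.2 gives instances of bit length $2^{O(k)}$. Relative accuracy $2^{-Ck^2}$ determines the number of solutions, where $C$ is an integer depending only on $\alpha$ and $\beta$.

Take $\Delta=2/2^{Ck}$. Then $2^{Ck}\le\sigma\le2^{O(k)}$, so relative error $2^{-(\log\sigma)^2}$ suffices. The assumed algorithm would count the solutions in time $2^{O(k^{2-\rho})}=2^{O(L^{1-\rho/2})}$. This contradicts r#SH. ∎

### Proof of Corollary VI.3

Take $k=\ell$, $\theta=1$, and a tautology $\varphi$ with two leaves. Then $p\le2^{O(k)}$, and $V^+=V^-+T_\varphi$. The function $V^-$ is concave, and $T_\varphi$ has a concave corner at each of the $2^{k^2}$ times $t_u$. So $V^+$ has more than $2^{k^2}$ linear pieces, with distinct slopes.

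By the proof of Lemma IV.1, the optimal matchings between $P_1(t)$ and $Q^+$ correspond to shortest paths. A path has affine weight, so it is shortest in the interior of at most one piece. More than $2^{k^2}=p^{\Omega(\log p)}$ matchings are therefore needed. ∎
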